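# A Short Proof of the 6/5 Approximation Bound for the Maximum 3-Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum 3-cover problem asks for at most $w$ sets, out of a given collection of sets of size at most 3, that together cover as many elements as possible. Caragiannis and Monaco proved that it has a polynomial-time 6/5-approximation algorithm. We give a short, self-contained proof of their theorem, using a variant of their algorithm. The main idea is to analyze a local optimum through the maximum matching that agrees most with an optimal solution. Two exchange arguments and one count then replace the case analysis of the original proof.

## 1 Introduction

An instance of the maximum cover problem consists of a finite ground set $V$, a collection $\mathcal S$ of subsets of $V$, and an integer budget $w\ge 0$. A solution is a choice of at most $w$ sets of $\mathcal S$, and the goal is to maximize its *benefit*, the size of their union. The greedy algorithm has approximation ratio $\frac{e}{e-1}$, and Feige [5] showed that no smaller constant is achievable unless P = NP.

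In maximum 3-cover, every set has at most three elements. A set of $\mathcal S$ with exactly $i$ elements is called an *$i$-set*. We assume that every element of $V$ lies in some set and that $\mathcal S$ is closed under subsets. This loses nothing, since a chosen subset can be replaced by an input set that contains it.

The problem is APX-hard, as a consequence of Kann's result on 3-set packing [8]. The analysis of iterative algorithms in [1] gives ratio 9/7, and Caragiannis and Monaco [2] improved this to 6/5. Their algorithm packs 3-sets by local search, adds 2-sets by a maximum matching computation, and then removes or replaces 3-sets to make room for more 2-sets. Their analysis has four cases. For the two harder ones, it sorts the optimal sets into fifteen types, builds a graph on them, and argues separately according to whether certain components contain a cycle. Three of its nine lemmas are stated without proof. (Our comparisons and lemma numbers refer to the conference version of [2].)

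In this paper we prove the same theorem with no types, no auxiliary graph, and no distinction between cyclic and acyclic coverings. We make two changes. First, our local search ignores the budget, may insert a 3-set at any time, and returns the best solution met on the way. Second, in the analysis we choose the maximum matching with the most edges inside optimal sets. With this choice, an optimal set that has an uncovered element has all its other elements covered by 3-sets, and a single count bounds the value of a local optimum. The only outside result we use is that a maximum matching in a graph can be found in polynomial time [4].

Several ingredients come from earlier work, and we prove what we need of them. From [2] we take the two-stage plan, the removal and replacement exchanges, the invariant in their Lemma 1, and the guess of one optimal 3-set. The proof of their Lemma 7 also shifts 2-sets into optimal sets, along paths in the acyclic case. Our first stage and its counting argument are a simple case of the local search of Hurkens and Schrijver [7]. Changing a few 3-sets and recomputing a maximum matching is the semi-local optimization of Duh and Fürer [3]. The objective of our second stage is, up to an additive constant, the color saving objective studied in [3, 6]. We do not use the guarantees proved there.

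Section 2 describes the two quantities that limit the benefit and explains the idea of the algorithm. Section 3 presents the algorithm, and Section 4 states and proves the theorem.

## 2 Two Limitations on the Benefit

A *packing* is a collection $P$ of disjoint 3-sets, and $V(P)$ is their union. A *matching outside $P$* is a collection of disjoint 2-sets contained in $V\setminus V(P)$. Let $\nu(P)$ be the maximum size of such a matching.

Extend $P$ to a partition of $V$ by adding a maximum matching outside $P$ and then 1-sets. The *covering of $P$* consists of the $w$ largest parts, or of all parts if there are fewer than $w$. Write $\mathrm{OPT}$ for the optimal benefit, and put
$$X(P)=2w+|P|,\qquad Y(P)=w+2|P|+\nu(P).$$

**Lemma 1.** *The covering of a packing $P$ has benefit at least $\min\{\mathrm{OPT},X(P),Y(P)\}$.*

*Proof.* If the covering contains all parts, or consists of $w$ 3-sets, it is optimal. Otherwise it has exactly $w$ parts, and the smallest has size 2 or 1. In the first case its benefit is $3|P|+2(w-|P|)=X(P)$. In the second it is $3|P|+2\nu(P)+(w-|P|-\nu(P))=Y(P)$. □

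Two examples from [2] show that either quantity can be the obstacle. Let $V$ be the union of $w=12$ disjoint 3-sets, so that $\mathrm{OPT}=36$. A packing of four 3-sets that takes one element from each of them has $(X,Y)=(28,32)$. A packing of eight 3-sets that takes two elements from each, and leaves no 2-set available, has $(X,Y)=(32,28)$. Both have benefit 28, whereas the point $(30,30)$ halfway between would give ratio 6/5.

Our algorithm therefore makes $X$ large first. It then raises $Y$ in small steps that never decrease $X+Y$, so that both are large at some moment.

## 3 The Algorithm

A *move* turns a packing into another packing by removing at most one 3-set and inserting at most two. The algorithm has three steps.

**A.** Start from the empty packing. While some move increases $X$, perform it. Call the resulting packing $P_0$.

**B.** While some move increases $Y$, perform it. Let $P_0,P_1,\dots,P_r$ be the successive packings, where $r\ge0$.

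**C.** Among the coverings of $P_0,\dots,P_r$, output one of largest benefit.

Both $|P|$ and $2|P|+\nu(P)$ are integers between $0$ and $|V|$, so steps A and B perform at most $|V|$ moves each. At any time there are polynomially many possible moves, and each can be evaluated by one maximum matching computation. Hence the algorithm runs in polynomial time.

## 4 Analysis of the Algorithm

Since $\mathcal S$ is closed under subsets, we can fix an optimal solution $O_1,\dots,O_w$ whose sets are pairwise disjoint, some possibly empty. We call these the *optimal sets*. Thus $\mathrm{OPT}=\sum_i|O_i|\le 3w$.

We will prove in Lemma 4 that the algorithm achieves benefit at least $\frac56\mathrm{OPT}-\frac12$, and at least $\frac56\mathrm{OPT}$ when $\mathrm{OPT}\le 2w$. Guessing one set, as in [2], removes the additive loss.

**Theorem 1 (Caragiannis and Monaco [2]).** *Maximum 3-cover can be approximated within a factor of $6/5$ in deterministic polynomial time.*

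*Proof (from Lemma 4).* We may assume $w\ge1$. Run the algorithm on the given instance. Also, for each 3-set $T$, run it on $V\setminus T$ with the sets disjoint from $T$ and budget $w-1$, and add $T$ to its output. Return the best of these solutions.

If $\mathrm{OPT}\le2w$, the first run suffices. Otherwise some optimal set $T$ is a 3-set, and the run for this $T$ gives benefit at least $3+\frac56(\mathrm{OPT}-3)-\frac12=\frac56\mathrm{OPT}$. □

It remains to prove Lemma 4. Section 4.1 treats the first packing $P_0$, Section 4.2 treats the last packing $P_r$, and Section 4.3 finds a good packing between them.

### 4.1 The First Packing

**Lemma 2.** *$X(P_0)+Y(P_0)\ge\frac53\mathrm{OPT}$ and $X(P_0)\ge\frac56\mathrm{OPT}$.*

*Proof.* No optimal set has three elements outside $V(P_0)$, since step A could insert it. Let $t$ be the number of optimal sets with exactly two elements outside $V(P_0)$. Every other optimal set has at most one, so
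$$\mathrm{OPT}\le 3|P_0|+w+t. \tag{1}$$
These $t$ pairs of elements form a matching outside $P_0$. Hence $t\le\nu(P_0)$, and (1) gives
$$X(P_0)+Y(P_0)=3w+3|P_0|+\nu(P_0)\ge 2w+\mathrm{OPT}\ge\tfrac53\mathrm{OPT}.$$

At most $\sum_i(3-|O_i|)=3w-\mathrm{OPT}$ of the $t$ optimal sets are 2-sets. Each of the others is a 3-set that meets exactly one member of $P_0$. No two of these 3-sets meet the same member, since step A could remove that member and insert both. Hence $t\le 3w-\mathrm{OPT}+|P_0|$. Substituting in (1) gives $|P_0|+w\ge\frac12\mathrm{OPT}$, and so $X(P_0)\ge w+\frac12\mathrm{OPT}\ge\frac56\mathrm{OPT}$. □

### 4.2 The Last Packing

**Lemma 3.** *$Y(P_r)\ge\frac56\mathrm{OPT}$.*

*Proof.* Write $P=P_r$, and recall that no move increases $Y(P)$. Among the maximum matchings outside $P$, choose $M$ with as many 2-sets as possible that are contained in an optimal set. Call an element *free* if neither $P$ nor $M$ covers it. Call it *critical* if it lies in an optimal set that contains a free element other than itself.

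*Claim 1. Every critical element lies in $V(P)$.*

Suppose that $u,v\in O_i$ are distinct, $u$ is free, and $v\notin V(P)$. Then $M$ contains some 2-set $\{v,v'\}$, as otherwise we could add $\{u,v\}$ to $M$. If $v'\notin O_i$, then $\{v,v'\}$ lies in no optimal set, and replacing it by $\{u,v\}$ contradicts the choice of $M$. So $O_i=\{u,v,v'\}$. This 3-set avoids $V(P)$ and meets only one member of $M$. Inserting it into $P$ increases $Y$ by at least $2-1$, a contradiction.

*Claim 2. No member of $P$ has three critical elements.*

Suppose that $T\in P$ does. For each optimal set $O_i$ that meets $T$, take a free element $u_i\in O_i$ and form the set $(T\cap O_i)\cup\{u_i\}\subseteq O_i$. These sets belong to $\mathcal S$. They are disjoint from each other and from all members of $P\setminus\{T\}$ and $M$. The sizes $|T\cap O_i|$ are 1 or 2 and sum to 3, so we have formed either three 2-sets, or a 3-set and a 2-set. In the first case, removing $T$ increases $Y$ by at least $3-2$. In the second, replacing $T$ by the new 3-set increases $Y$ by at least 1. Both are contradictions.

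Now give weight $0$ to the free elements, $\frac34$ to the critical elements, and $\frac12$ to all others. By Claim 1, no element is both free and critical, and each member of $M$ has weight 1. By Claim 2, each member of $P$ has weight at most $\frac34+\frac34+\frac12=2$. So the total weight of $V$ is at most $2|P|+\nu(P)=Y(P)-w$.

An optimal set of size $s$ has weight $\frac12 s$ if it has no free element, and $\frac34(s-1)$ otherwise. Since $s\le3$, both values are at least $\frac56s-1$. Summing over the $w$ optimal sets gives $Y(P)-w\ge\frac56\mathrm{OPT}-w$. □

### 4.3 An Intermediate Packing

**Lemma 4.** *The output of the algorithm has benefit at least $\frac56\mathrm{OPT}-\frac12$. If $\mathrm{OPT}\le2w$, it has benefit at least $\frac56\mathrm{OPT}$.*

*Proof.* Put $\beta=\frac56\mathrm{OPT}$. Each move of step B increases $Y$ by at least 1 and decreases $X$ by at most 1. By Lemma 2, we therefore have $X(P_j)+Y(P_j)\ge2\beta$ for every $j$.

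By Lemma 3, there is a smallest index $j$ with $Y(P_j)\ge\beta-\frac12$. If $j=0$, then $X(P_j)\ge\beta$ by Lemma 2. If $j>0$, then
$$X(P_j)\ge X(P_{j-1})-1\ge 2\beta-Y(P_{j-1})-1>\beta-\tfrac12.$$
In either case, Lemma 1 shows that the covering of $P_j$ has benefit at least $\beta-\frac12$.

If $\mathrm{OPT}\le2w$, then $X(P_r)\ge\mathrm{OPT}$, so the covering of $P_r$ has benefit at least $\beta$ by Lemmas 1 and 3. □
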